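# A Short Proof of the Coverage Guarantee for Conformalized Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized tensor completion builds prediction sets for the missing entries of a tensor by weighting observed entries with their estimated odds of being missing. Sun and Chen (2024) bound the resulting loss of coverage when entries are missing independently and the propensity parameter has low tensor-train rank. In this paper, we give a short, self-contained proof of this guarantee and of the estimation bound behind it. A change of weights in a finite sum bounds the loss of coverage, and Jensen's inequality on a convex body bounds the estimation error. No tensor spectral or nuclear norm, covering net, total variation bound, or concentration of the calibration size is needed. We recover the original constants and remove both exponential remainder terms. The exception is the regime where the model forces every observation probability below one half. There our constant has one extra factor, and we show by example that the original constant is not valid in general.

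## 1 Introduction

Multi-way data are often only partly observed, and tensor completion algorithms fill in the rest. Conformal prediction (Vovk et al. 2005) can quantify the uncertainty of the imputed values without a model for the data. When some entries are more likely to be missing than others, the calibration entries must be weighted (Tibshirani et al. 2019). Gui et al. (2023) develop this approach for matrices, and Sun and Chen (2024) extend it to tensors under the name conformalized tensor completion (CTC).

The main theorem of Sun and Chen (2024, Theorem A.9) bounds the coverage of CTC from below when the weights come from a low-rank Bernoulli model. Its proof has two stages. The first is an estimation bound (their Theorem A.6), in the style of Wang and Li (2020). It combines a Taylor expansion with spectral–nuclear norm duality, two tensor-train lemmas of Cai et al. (2022), and the covering bound of Tomioka and Suzuki (2014). The second stage imports a total variation bound and a normalization lemma from Gui et al. (2023), applies a Chernoff bound to the calibration size, and accounts for two exceptional events.

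Other work offers alternatives to individual steps. Aden-Ali (2025) and Dartois and McKenna (2026) bound spectral norms of random tensors without nets, which leaves the passage from rank one to low tensor-train rank in place. Rauhut et al. (2017) cover the low-rank tensors directly by nets. On the conformal side, Lei and Candès (2021) bound the loss of coverage by an $L^1$ error of the weights under i.i.d. sampling, and Wang and Goel (2026) treat unnormalized weights in that setting. For partially observed matrices, the recent analysis of Yuan et al. (2026) still uses the total variation distance between normalized weights.

Our proof rests on two observations. First, multiplying by the ratio of the estimated to the true weight at the test entry makes the conformal inequality hold without error. The loss of coverage is therefore at most the mean distance of this ratio from one, and the calibration size never appears. Second, the mean of a multilinear form over a product of balls equals its value at the center. Jensen's inequality therefore bounds its maximum by an exponential average, and this applies directly to tensor-train factors.

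Several ingredients are borrowed. We keep the Taylor step of the original proof, the weighted exchangeability calculation of Gui et al. (2023), a standard weighted rank inequality (see Harrison 2012), and the orthogonal factorization of Oseledets (2011). All four are proved below. Averaging a multilinear form around its maximizer is the PAC-Bayesian idea used by Zhivotovskiy (2024) and Aden-Ali (2025). We average over a shrunken copy of the parameter set, a device used for portfolios by Blum and Kalai (1999). This choice avoids any calculation of relative entropies or variances.

Section 2 reviews CTC and reduces its coverage to the error of the weights. Section 3 states the main results and compares them with the original ones, and Section 4 concludes. The supplementary material contains all proofs and the counterexample.

### 1.1 Notation

Tensors have size $d_1\times\cdots\times d_K$ with $K\ge2$, and $\mathbb S$ is the set of their indices. We write $d^*=\prod_k d_k$ and $\bar d=\sum_k d_k$. A tensor is identified with its vectorization, in which the first index runs fastest. The Frobenius and entrywise maximum norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{\mathrm{op}}$ is the matrix operator norm.

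Let $\mathcal A^{\langle k\rangle}$ be the reshaping of $\mathcal A$ into a $(d_1\cdots d_k)\times(d_{k+1}\cdots d_K)$ matrix. For positive integers $\mathbf r=(r_1,\dots,r_{K-1})$, the tensor $\mathcal A$ has tensor-train (TT) rank at most $\mathbf r$ if $\operatorname{rank}\mathcal A^{\langle k\rangle}\le r_k$ for every $k$. This agrees with the definition by TT factors (Oseledets 2011). We put $r^*=\prod_k r_k$ and

$$
D=\sum_{k=1}^K R_{k-1}d_kR_k,\qquad R_0=R_K=1,\quad R_k=2r_k\ \ (0<k<K).
$$

For weights $v_s$ and a set $\mathbb A\subseteq\mathbb S$, we write $v(\mathbb A)=\sum_{s\in\mathbb A}v_s$.

## 2 Method

A fixed tensor $\mathcal X$ is observed on a random set $\mathbb S_{obs}$. The complement $\mathbb S_{miss}$ has size $m$. Each observed entry independently joins the training set $\mathbb S_{tr}$ with probability $q\in(0,1)$, and otherwise joins the calibration set $\mathbb S_{cal}$. Randomness in $\mathcal X$ or in the fitting algorithms that is independent of these sets is handled by conditioning on it.

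### 2.1 Conformalized Tensor Completion (CTC)

An arbitrary algorithm computes $\widehat{\mathcal X}$ from the training entries. For a real-valued score function $\mathcal S$, the scores $V_s=\mathcal S(\mathcal X_s,\widehat{\mathcal X}_s)$ are then determined by $\mathbb S_{tr}$. Fix $\alpha\in(0,1)$. Given a missing entry $s$ and nonnegative weights $v$ on $\mathbb S_{cal}\cup\{s\}$, not all zero, CTC reports

$$
\widehat C_s=\{x:\mathcal S(x,\widehat{\mathcal X}_s)\le\widehat q_s\},\qquad
\widehat q_s=\mathcal Q_{1-\alpha}\left(\frac{\sum_{t\in\mathbb S_{cal}}v_t\delta_{V_t}+v_s\delta_{+\infty}}{v(\mathbb S_{cal})+v_s}\right). \tag{1}
$$

Here $\mathcal Q_\tau$ is the smallest point at which the distribution function reaches $\tau$. The quantity of interest is the average coverage

$$
\mathrm{Cov}=\frac1m\sum_{s\in\mathbb S_{miss}}\mathbf 1\{\mathcal X_s\in\widehat C_s\},
$$

with the usual convention that $\mathrm{Cov}=1$ if $m=0$. When $m>0$, let $s^*$ be a uniform draw from $\mathbb S_{miss}$. The guarantee for known weights (Sun and Chen 2024, Proposition 2.1) is obtained along the way, in Appendix A.1.

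**Proposition 2.1.** *Let $\mathbb S_{obs}$ have any distribution. Condition on an event $\{\mathbb S_{tr}=\mathbb T,\ \mathbb S_{cal}\cup\{s^*\}=\mathbb A\}$ of positive probability, and use in (1) the weights*

$$
p_s=\mathrm P\big(\mathbb S_{obs}=(\mathbb T\cup\mathbb A)\setminus\{s\}\big),\qquad s\in\mathbb A.
$$

*Then $\mathcal X_{s^*}\in\widehat C_{s^*}$ with conditional probability at least $1-\alpha$.*

### 2.2 Missing Propensity Model

In the Bernoulli model, which we assume from now on, the entries are observed independently with probabilities $f(\mathcal B^*_s)$. Here $f=e^{2h}/(1+e^{2h})$ for a known function $h$, and $\mathcal B^*$ is an unknown tensor. The odds that entry $s$ is missing are

$$
w_s=\frac{1-f(\mathcal B^*_s)}{f(\mathcal B^*_s)}=e^{-2h(\mathcal B_s^*)}.
$$

The next result, proved in Appendix A.2, bounds the cost of estimating these odds.

**Proposition 2.2.** *If (1) uses any positive weights $\widehat w$ determined by $\mathbb S_{tr}$, then*

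$$
\mathrm E[\mathrm{Cov}]\ge1-\alpha-\mathrm E\left[\frac1m\sum_{s\in\mathbb S_{miss}}\left|\frac{\widehat w_s}{w_s}-1\right|\right], \tag{2}
$$

*where the last average is zero if $m=0$.*

## 3 Estimation and Coverage

### 3.1 Low-rank Likelihood Framework

The indicators $Y_s=\mathbf 1\{s\in\mathbb S_{tr}\}$ are independent with means $qf(\mathcal B^*_s)$. Their negative log-likelihood is

$$
\ell(\mathcal B)=-\sum_{s\in\mathbb S}\Big[Y_s\log\big(qf(\mathcal B_s)\big)+(1-Y_s)\log\big(1-qf(\mathcal B_s)\big)\Big].
$$

CTC fits $\widehat{\mathcal B}$ from $\mathbb S_{tr}$ and uses the weights $\widehat w_s=e^{-2h(\widehat{\mathcal B}_s)}$. For $\xi>0$, we use the constants of Sun and Chen (2024):

$$
\alpha_\xi=\sup_{|x|\le\xi}|2h'(x)|,\qquad l_\xi=\inf_{|x|\le\xi}e^{-2h(x)},\qquad u_\xi=\sup_{|x|\le\xi}e^{-2h(x)},
$$

$$
\gamma_\xi=\inf_{|x|\le\xi}\min\big\{-(\log f)''(x),\ -(\log(1-qf))''(x)\big\},\qquad c_\xi=\frac{u_\xi\alpha_\xi^2}{\gamma_\xi l_\xi^2}.
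$$

**Assumption 3.1.** The function $h$ is twice continuously differentiable, and $\gamma_\xi>0$.

**Assumption 3.2.** Both $\mathcal B^*$ and $\widehat{\mathcal B}$ have TT rank at most $\mathbf r$ and maximum norm at most $\xi$, and $\ell(\widehat{\mathcal B})\le\ell(\mathcal B^*)$.

These assumptions follow from the original ones, which also require $h$ to be monotone and convex and $\widehat{\mathcal B}$ to be a global minimizer.

### 3.2 Error Bound and Coverage Guarantee

**Theorem 3.3 (Estimation Error).** *Under Assumptions 3.1 and 3.2, for every $t\ge0$,*

$$
\mathrm P\left(\|\widehat{\mathcal B}-\mathcal B^*\|_{\mathrm F}^2>\frac{8\alpha_\xi^2}{\gamma_\xi^2}\big(D\log(2K)+t\big)\right)\le e^{-t}. \tag{3}
$$

Combining (2) and (3) by the Cauchy–Schwarz inequality gives the main result.

**Theorem 3.4 (Coverage Guarantee).** *Under Assumptions 3.1 and 3.2,*

$$
\mathrm E[\mathrm{Cov}]\ge1-\alpha-4c_\xi\sqrt{l_\xi(1+l_\xi)}\,\sqrt{\frac{D\log(2K)+1}{d^*}}. \tag{4}
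$$

For comparison, fix $C_1>0$ and define $C_{K,1}>0$ by $C_{K,1}^2=2^{K+2}(\log(5K)+C_1\log K+1)$. This is the constant produced by the original proof.

**Corollary 3.5.** *Under the same assumptions, with probability at least $1-e^{-C_1\bar d\log K}$,*

$$
\frac{\|\widehat{\mathcal B}-\mathcal B^*\|_{\mathrm F}}{\sqrt{d^*}}\le C_{K,1}\frac{\alpha_\xi}{\gamma_\xi}\sqrt{\frac{r^*\bar d}{d^*}}. \tag{5}
$$

*Moreover,*

$$
\mathrm E[\mathrm{Cov}]\ge1-\alpha-2\max\{1,l_\xi\}\,C_{K,1}c_\xi\sqrt{\frac{r^*\bar d}{d^*}}. \tag{6}
$$

**Remark 3.6 (Comparison with the Original Statements).** Inequality (5) is Theorem A.6 of Sun and Chen (2024) with the constant halved. Their Theorem A.9 states that, for $0<c<1$,

$$
\mathrm E[\mathrm{Cov}]\ge1-\alpha-\frac{2C_{K,1}c_\xi}{(1-c)(1-q)}\sqrt{\frac{r^*\bar d}{d^*}}-e^{-C_1\bar d\log K}-e^{-c^2(1-q)d^*l_\xi/2}. \tag{7}
$$

If $l_\xi\le1$, then (6) is stronger than (7). This condition says that $f\ge1/2$ somewhere on $[-\xi,\xi]$. It holds for every $\xi$ under the logit and probit links, the two choices named in that paper.

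**Remark 3.7 (A Necessary Correction).** For unrestricted $l_\xi$, inequality (7) is false, as Appendix C shows. Its derivation takes the probability of entering the calibration set to be $(1-q)w_s$, whereas that probability is $(1-q)/(1+w_s)$. Substituting the valid lower bound $(1-q)/(1+u_\xi)$ multiplies the leading term of (7) by $l_\xi(1+u_\xi)$. For $l_\xi>1$, our bound (6) needs only the smaller factor $l_\xi$.

**Remark 3.8 (Dependence on the Rank).** Fix $K\ge3$, $h$, $\xi$ and $q$, and let $d_k\asymp d$ and $r_k\asymp r$. The shortfall in (4) is of order $r/d^{(K-1)/2}$. This matches the original order $(r/d)^{(K-1)/2}$ for $K=3$ and improves it for $K\ge4$.

## 4 Conclusion

We have derived the coverage guarantee of CTC from a finite sum and one application of Jensen's inequality. Working with the ratio of the weights removes the analysis of the calibration size. Working with the TT factors removes the detour through tensor norms.

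Two limitations of the original theorem remain. The result for estimated weights requires independent missingness, so it does not cover the Ising model with interactions. It also assumes that the fitted parameter is bounded and has likelihood at least that of the truth. We do not show that Riemannian gradient descent finds such a parameter.

---

# Supplementary Material

Appendix A proves the results stated above, using two lemmas that are proved in Appendix B. Appendix C supports Remark 3.7 and is not used in the proofs.

## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 2.1

Fix disjoint sets $\mathbb T$ and $\mathbb A\neq\emptyset$. For $s\in\mathbb A$, let

$$
E_s=\{\mathbb S_{tr}=\mathbb T,\ \mathbb S_{cal}=\mathbb A\setminus\{s\},\ s^*=s\}.
$$

Drawing the observed set, the split and the test entry in turn gives

$$
\mathrm P(E_s)=p_s\cdot\frac{q^{|\mathbb T|}(1-q)^{|\mathbb A|-1}}{d^*-|\mathbb T|-|\mathbb A|+1}. \tag{S.1}
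$$

On $E_s$, the set (1) misses $\mathcal X_s$ exactly when $s$ belongs to

$$
\mathbb U=\big\{a\in\mathbb A:\ v(\{t\in\mathbb A:V_t<V_a\})\ge(1-\alpha)v(\mathbb A)\big\}.
$$

If $\mathbb U$ is nonempty, take a member with the smallest score. The entries with strictly smaller scores lie outside $\mathbb U$ and have total weight at least $(1-\alpha)v(\mathbb A)$. Hence, in all cases,

$$
v(\mathbb U)\le\alpha\,v(\mathbb A). \tag{S.2}
$$

Take $v=p$. By (S.1), the conditional probability of a miss is $p(\mathbb U)/p(\mathbb A)\le\alpha$. ∎

### A.2 Proof of Proposition 2.2

Under the Bernoulli model, $p_s=w_s\,\mathrm P(\mathbb S_{obs}=\mathbb T\cup\mathbb A)$. So (S.1) reads $\mathrm P(E_s)=\nu(\mathbb T,\mathbb A)\,w_s$, where $\nu\ge0$ does not depend on $s$. Put

$$
J=\mathbf 1\{\mathcal X_{s^*}\notin\widehat C_{s^*}\}-\alpha,\qquad \rho=\widehat w_{s^*}/w_{s^*},
$$

with $J=0$ and $\rho=1$ if $m=0$. The scores and $\widehat w$ are determined by $\mathbb T$. Summing over all $(\mathbb T,\mathbb A,s)$ and applying (S.2) with $v=\widehat w$ gives

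$$
\mathrm E[\rho J]=\sum_{\mathbb T,\mathbb A}\nu(\mathbb T,\mathbb A)\big[\widehat w(\mathbb U)-\alpha\,\widehat w(\mathbb A)\big]\le0.
$$

Since $|J|\le1$,

$$
1-\alpha-\mathrm E[\mathrm{Cov}]\le\mathrm E[J]\le\mathrm E[(1-\rho)J]\le\mathrm E|1-\rho|.
$$

This is (2), because $s^*$ is uniform on $\mathbb S_{miss}$. ∎

### A.3 Proof of Theorem 3.3

Let $\mathcal G=-\nabla\ell(\mathcal B^*)$. Since $f'=2h'f(1-f)$,

$$
\mathcal G_s=2h'(\mathcal B_s^*)\,\frac{1-f(\mathcal B^*_s)}{1-qf(\mathcal B^*_s)}\,\big(Y_s-qf(\mathcal B^*_s)\big).
$$

These entries are independent and centered, and each lies in an interval of length $\alpha_\xi$. Let $Z$ be the maximum defined in Lemma B.2.

Matrix rank is subadditive, so $\Delta=\widehat{\mathcal B}-\mathcal B^*$ has TT rank at most $2\mathbf r$. Lemma B.1 then gives $\langle\mathcal G,\Delta\rangle\le Z\|\Delta\|_{\mathrm F}$. On the cube $\|\mathcal B\|_\infty\le\xi$, the Hessian of $\ell$ is diagonal with entries at least $\gamma_\xi$. By Taylor's theorem,

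$$
0\ge\ell(\widehat{\mathcal B})-\ell(\mathcal B^*)\ge-Z\|\Delta\|_{\mathrm F}+\frac{\gamma_\xi}{2}\|\Delta\|_{\mathrm F}^2.
$$

Thus $\|\Delta\|_{\mathrm F}\le2Z/\gamma_\xi$, and Lemma B.2 with $\sigma=\alpha_\xi$ yields (3). ∎

### A.4 Proof of Theorem 3.4

The mean value theorem gives $|\widehat w_s/w_s-1|\le(u_\xi\alpha_\xi/l_\xi)|\Delta_s|$. Insert this in (2) and apply the Cauchy–Schwarz inequality, first to the sum and then to the expectation:

$$
1-\alpha-\mathrm E[\mathrm{Cov}]\le\frac{u_\xi\alpha_\xi}{l_\xi}\left(\mathrm E\|\Delta\|_{\mathrm F}^2\cdot\mathrm E\frac{\mathbf 1\{m>0\}}{m}\right)^{1/2}. \tag{S.3}
$$

Integrating (3) over $t$ gives $\mathrm E\|\Delta\|_{\mathrm F}^2\le8\alpha_\xi^2\gamma_\xi^{-2}(D\log(2K)+1)$. The count $m$ is a sum of independent indicators and has mean $\mu\ge d^*l_\xi/(1+l_\xi)$. Therefore

$$
\mathrm E\frac{\mathbf 1\{m>0\}}m\le\mathrm E\frac2{m+1}=2\int_0^1\mathrm E[x^m]\,dx\le2\int_0^1e^{-\mu(1-x)}dx\le\frac{2(1+l_\xi)}{d^*l_\xi}.
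$$

Substituting both bounds in (S.3) gives (4). ∎

### A.5 Proof of Corollary 3.5

Each product $R_{k-1}R_k$ is at most $\prod_jR_j=2^{K-1}r^*$. Hence $D\le2^{K-1}r^*\bar d$, and

$$
8\big(D\log(2K)+C_1\bar d\log K+1\big)\le C_{K,1}^2\,r^*\bar d.
$$

Now (5) follows from (3) with $t=C_1\bar d\log K$. Inequality (6) follows from (4) and $\sqrt{l_\xi(1+l_\xi)}\le\sqrt2\max\{1,l_\xi\}$. ∎

## B Technical Lemmas

Let $\Omega\subset\mathbb R^D$ be the set of tuples $\mathbf L=(\mathbf L_1,\dots,\mathbf L_K)$ with $\mathbf L_k\in\mathbb R^{R_{k-1}d_k\times R_k}$ and $\|\mathbf L_k\|_{\mathrm{op}}\le1$. It is a product of $K$ convex bodies, each symmetric about the origin. Define $\Phi(\mathbf L)=\mathbf U_K\in\mathbb R^{d^*}$ by

$$
\mathbf U_0=1,\qquad\mathbf U_k=(\mathbf I_{d_k}\otimes\mathbf U_{k-1})\mathbf L_k. \tag{S.4}
$$

The map $\Phi$ is linear in each $\mathbf L_k$. By submultiplicativity of the operator norm, $\|\Phi(\mathbf L)\|_{\mathrm F}\le1$ on $\Omega$.

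**Lemma B.1.** *Every tensor $\mathcal A$ with $\|\mathcal A\|_{\mathrm F}=1$ and TT rank at most $2\mathbf r$ lies in $\Phi(\Omega)$.*

*Proof.* Let $\mathbf U_k$ list an orthonormal basis of the column space of $\mathcal A^{\langle k\rangle}$, padded with zeros to $R_k$ columns. Choose $\mathbf U_0=1$ and $\mathbf U_K=\mathcal A$. Each column of $\mathcal A^{\langle k\rangle}$ is a stack of $d_k$ columns of $\mathcal A^{\langle k-1\rangle}$, so the projection $\mathbf I_{d_k}\otimes\mathbf U_{k-1}\mathbf U_{k-1}^\top$ fixes $\mathbf U_k$. Thus (S.4) holds with $\mathbf L_k=(\mathbf I_{d_k}\otimes\mathbf U_{k-1})^\top\mathbf U_k$, and $\|\mathbf L_k\|_{\mathrm{op}}\le1$. ∎

**Lemma B.2.** *Let $\mathcal G$ have independent centered entries, each lying in an interval of length $\sigma>0$. Then $Z=\max_{\mathbf L\in\Omega}\langle\mathcal G,\Phi(\mathbf L)\rangle\ge0$ satisfies*

$$
\mathrm P\big(Z^2>2\sigma^2(D\log(2K)+t)\big)\le e^{-t},\qquad t\ge0.
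$$

*Proof.* Write $F(\mathbf L)=\langle\mathcal G,\Phi(\mathbf L)\rangle$, let $\mathbf L^*$ maximize $F$ on $\Omega$, and set $\varepsilon=1/(2K)$. By convexity, the set

$$
\Omega'=(1-\varepsilon)\mathbf L^*+\varepsilon\Omega
$$

lies in $\Omega$, and it occupies a fraction $\varepsilon^D$ of the volume. A uniform point of $\Omega'$ has independent factors with means $(1-\varepsilon)\mathbf L_k^*$. By multilinearity, the average of $F$ over $\Omega'$ is $(1-\varepsilon)^KZ\ge Z/2$. For $\lambda>0$, Jensen's inequality gives

$$
e^{\lambda Z/2}\le\frac1{\operatorname{vol}\Omega'}\int_{\Omega'}e^{\lambda F}\le\frac{(2K)^D}{\operatorname{vol}\Omega}\int_\Omega e^{\lambda F}. \tag{S.5}
$$

The lemma of Hoeffding (1963) states that $\mathrm E e^{a\mathcal G_s}\le e^{a^2\sigma^2/8}$ for all real $a$. Indeed, the second derivative of $\log\mathrm Ee^{a\mathcal G_s}$ is the variance of a law on an interval of length $\sigma$, which is at most $\sigma^2/4$. By independence and $\|\Phi(\mathbf L)\|_{\mathrm F}\le1$, we get $\mathrm Ee^{\lambda F(\mathbf L)}\le e^{\lambda^2\sigma^2/8}$ for each fixed $\mathbf L\in\Omega$.

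Take expectations in (S.5) and apply Markov's inequality with $\lambda=2z/\sigma^2$. For $z>0$, this gives

$$
\mathrm P(Z>z)\le(2K)^De^{\lambda^2\sigma^2/8-\lambda z/2}=(2K)^De^{-z^2/(2\sigma^2)}.
$$

The choice $z^2=2\sigma^2(D\log(2K)+t)$ finishes the proof. ∎

## C A Counterexample for Large $l_\xi$

We show that (7) fails for every choice of positive constants $C_1$ and $C_{K,1}$ depending only on $K$.

We take $\widehat{\mathcal B}$ to be a global minimizer of $\ell$ under both the rank and the maximum norm constraints. The latter constraint is needed for the original hypotheses to be satisfiable. Those hypotheses force $h(x)\to\infty$ as $x\to\infty$, so without it $\ell$ has no minimizer on the event $\mathbb S_{tr}=\mathbb S$, which has positive probability.

Let $K=2$, $r_1=1$, $\xi=1$ and $\alpha=1/4$. For an integer $n\to\infty$, set

$$
d_1=d_2=2n^6,\qquad q=n^{-2},\qquad M=d^*/n,\qquad h(x)=\tfrac12(x-\log M).
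$$

This $h$ is increasing and convex. On the upper half of the rows, let $\mathcal B^*_s=1$ and $\mathcal X_s=0$. On the lower half, let $\mathcal B^*_s=-1$ and $\mathcal X_s=1$. Use $\widehat{\mathcal X}=0$ and the absolute residual as the score.

*The right side of (7) tends to $3/4$.* Here $f(x)=e^x/(M+e^x)$, $\alpha_\xi=1$, $l_\xi=M/e$ and $u_\xi=eM$. For large $n$ we have $f\le1/4$ on $[-1,1]$, and so

$$
\gamma_\xi\ge q\inf_{|x|\le1}f(1-f)(1-2f)\ge\frac{3q}{8(eM+1)}.
$$

Hence $c_\xi=O(n^2)$, while $\sqrt{r^*\bar d/d^*}=n^{-3}$. For fixed $c$, all three error terms in (7) tend to zero.

*The left side tends to $1/2$.* The expected training size is $O(1/n)$, so $\mathbb S_{tr}$ is empty with probability tending to one. In that case $\ell$ is strictly increasing in each entry. Its unique constrained minimizer is then $\widehat{\mathcal B}\equiv-1$, and all estimated weights are equal.

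The calibration counts in the upper and lower halves are binomial, with means asymptotic to $en/2$ and $n/(2e)$. The mass at score zero in (1) therefore tends in probability to $e^2/(1+e^2)>3/4$. So, with probability tending to one, every prediction set is $\{0\}$ and only entries in the upper half are covered. The fraction of observed entries tends to zero in probability, and therefore $\mathrm E[\mathrm{Cov}]\to1/2$. This contradicts (7) for large $n$. ∎
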